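\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B^m}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\rad}{\mathsf r}
\newcommand{\NN}{\mathsf N}
\newcommand{\nn}{\mathsf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
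\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Smooth Kernel Heads as Shallow ReLU Networks:\\
Dimension-Free Weight and the Cost of Same-Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a representation and a kernel head are selected on one sample, the usual reductions to a linear head lose either a power of the width or a square root. We show that for smooth rotation-invariant heads neither loss is necessary. First, for every dot-product kernel with an entire profile, including the Gaussian kernel on the sphere, each function in the RKHS unit ball is within uniform distance $\delta$ of a one-hidden-layer ReLU network of total weight $\delta^{-o(1)}$, independently of the dimension. For polynomial kernels the weight is polylogarithmic, although exact representation can cost the square root of the dimension. It follows that norm-constrained shallow networks compete with these kernel machines at rate $n^{-1/2+o(1)}$ in every dimension, and that the max-sliced Wasserstein distance controls the maximum mean discrepancy almost linearly. Second, for every dot-product kernel, representation family, and sample, we bound the Rademacher complexity of the kernel head by an explicit function of that of the linear head. For twice continuously differentiable profiles this function is linear, up to logarithms. Explicit ReLU families attain the bound up to logarithms, in both empirical complexity and minimax excess risk.
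\end{abstract}

\section{Introduction and Related Work}

A predictor $f=h\circ z$ consists of a representation $z\colon\mathcal X\to\R^m$ and a head $h$. If $z$ is chosen from a family $\cZ$ on the sample that also fits $h$, generalization is governed by the union of the head classes over $\cZ$. \citet{MM} bound the Rademacher complexity of this union for Brownian heads. They write the kernel as a mixture of one-dimensional thresholds along Gaussian directions, and the length $\sqrt m$ of those directions enters their bound. Other heads, and minimax excess risk, are outside the scope of their analysis.

This raises two questions. Can other kernel heads be written as mixtures of one-dimensional functions, without paying for the dimension? And does selecting a representation for a nonlinear head cost more than selecting it for a linear one?

We work with representations taking values in the Euclidean unit ball $\Ball$ and with kernels
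\begin{equation}\label{eq:profile}
 K(u,v)=\kappa(\inner uv),\qquad \kappa(t)=\sum_{p\ge0}a_pt^p,\qquad a_p\ge0,\qquad \kappa(1)\le1.
\end{equation}
We call $\kappa$ the \emph{profile} and write $\cH_\kappa$ for the RKHS on $\Ball$. Up to normalization, these are all the continuous rotation-invariant kernels that are positive definite on spheres of every dimension \citep{Schoenberg}. On unit vectors they include the Gaussian, Laplace, ReLU neural tangent, and L\'evy--Brownian kernels. For a sample $S=(x_i)_{i=1}^n$, we compare the complexity of
\[
 \cF^\kappa_\cZ=\{h\circ z:\ z\in\cZ,\ \norm h_{\cH_\kappa}\le1\}
\]
with the \emph{linear-head complexity}
\begin{equation}\label{eq:rho}
 \varrho_S(\cZ)=\frac1n\,\E_\eps\sup_{z\in\cZ}\Big\lVert\sum_{i=1}^n\eps_iz(x_i)\Big\rVert+\frac1{\sqrt n}.
\end{equation}
The first term in \eqref{eq:rho} is the Rademacher complexity of the same representations followed by a unit-norm linear layer. Other head radii follow by scaling.

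\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item For every entire profile, the unit ball of $\cH_\kappa$ is uniformly $\delta$-approximated by shallow ReLU networks of weight $\delta^{-o(1)}$ with $\delta^{-2-o(1)}$ neurons, for all $m$ at once. Approximation cannot be replaced by equality; see Theorem~\ref{thm:embed} and Proposition~\ref{prop:exact}.
\item This gives dimension-free comparisons between shallow networks and kernel machines, and between sliced and kernel distances; see Corollary~\ref{cor:cons}.
\item For every profile, the complexity of $\cF^\kappa_\cZ$ is bounded by an explicit function of $\varrho_S(\cZ)$, with no dependence on $m$. For $C^2$ profiles the bound is $\varrho_S(\cZ)$ times a polylogarithm; see Theorem~\ref{thm:select}.
\item This function is optimal up to logarithms, for empirical complexity and for the excess risk of arbitrary learning rules; see Theorem~\ref{thm:lower}.
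\end{itemize}

\paragraph{Related work.}
\textbf{Kernels and shallow networks.}
Random-feature representations embed an RKHS in the variation space of shallow networks \citep{Barron,Bach}. For kernels normalized as in \eqref{eq:profile}, the resulting weight is about $\sqrt m$, the length of a Gaussian frequency. For polynomials, greedy low-rank tensor approximation \citep{VKKV} gives dimension-free weight of order $1/\delta$. We know of no earlier general bound below $\min\{\sqrt m,1/\delta\}$. \citet{Wu} proves dimension-free embeddings between different Barron-type spaces, and \citet{KPB} show that on all of $\R^m$ the Gaussian RKHS does not embed.

The closest proof idea is due to \citet{BELM}. They fit labels on generic, nearly orthogonal points with nearly optimal weight by giving a random neuron a large perturbation in its tangent direction. We use such a perturbation in Lemma~\ref{lem:form}. A multiscale decomposition of the head replaces their assumptions on the data. That decomposition is an energy-increment argument in the tradition of \citet{VKKV}, and combining low influences with hypercontractivity is familiar from \citet{DFKO}.

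\noindent\textbf{Contraction and chain rules.}
The vector contraction inequality and the chain rule of \citet{MaurerVC,MaurerChain} use an independent random multiplier for each output coordinate. The resulting complexity can be of order $m\varrho_S(\cZ)$. The inequality of \citet{FR} also depends polynomially on $m$. \citet{MaurerVC} considers the natural inequality with the norm in \eqref{eq:rho} on the right and shows that it fails for general Lipschitz functions. Theorem~\ref{thm:select} shows that, up to logarithms and the term $n^{-1/2}$, it holds simultaneously over the unit ball of a smooth dot-product RKHS.

\noindent\textbf{Brownian and learned kernels.}
Bounds for learning the kernel usually assume finite pseudodimension or an entropy bound for the kernel family \citep{YC}. \citet{FB} treat Brownian heads on learned projections, and \citet{MM} control general families by threshold traces. We use only \eqref{eq:rho}. It can be of order $n^{-1/2}$ even when the traces shatter the sample, as for the identity map on $n$ orthonormal inputs.

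\noindent\textbf{Notation.}
The $\eps_i$ are independent uniform signs, and $\Rad_S(\cF)=n^{-1}\E_\eps\sup_{f\in\cF}\sum_i\eps_if(x_i)$. Unmarked norms are Euclidean; for matrices and tensors this means the Frobenius norm. The letter $C$ and the symbol $\lesssim$ refer to universal constants. The map $\clip_R$ is the projection of $\R$ onto $[-R,R]$.

\section{Kernel Geometry and the Shallow-Network Embedding}

We first study the head alone. The unit ball of $\cH_\kappa$ consists of the functions
\begin{equation}\label{eq:rkhs}
 h(u)=\sum_{p\ge0}\sqrt{a_p}\,\inner{T_p}{u^{\otimes p}},\qquad \sum_{p\ge0}\norm{T_p}^2\le1,
\end{equation}
where $T_p$ is a symmetric $p$-tensor. A \emph{network} with $N$ neurons is a function
\[
 \phi(u)=c_0+\sum_{j=1}^Nc_j\relu(\inner{w_j}u-b_j),\qquad \norm{w_j}=1,\quad |b_j|\le1.
\]
Its \emph{weight} is $\sum_{j\ge1}|c_j|$. After rescaling the neurons, this is the quantity penalized by weight decay when biases are left unpenalized.

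\begin{theorem}[Dimension-free shallow-network embedding]\label{thm:embed}
There is a universal $C_0\ge1$ with the following property. Let $0<\delta\le1$, and suppose that
\[
 \Lambda_\kappa(\delta):=\inf_{\theta\ge1}\ \sqrt{\kappa(C_0\theta^2)}\;\delta^{-1/\theta}
\]
is finite. Then for every $m$ and every $h$ with $\norm h_{\cH_\kappa}\le1$, there is a network $\phi$ of weight at most $\Lambda_\kappa(\delta)$, with at most $\lceil256\Lambda_\kappa(\delta)^2/\delta^2\rceil$ neurons, such that
\[
 \sup_{u\in\Ball}|h(u)-\phi(u)|\le\delta.
\]
\end{theorem}

If $\kappa$ is entire, then $\Lambda_\kappa(\delta)\le\delta^{-o(1)}$ as $\delta\to0$. For a polynomial profile of degree $p\ge1$, take $\theta=\log(e/\delta)$. For the Gaussian profile $e^{\tau(t-1)}$, which equals $e^{-\tau\norm{u-v}^2/2}$ on the sphere, take $\theta=\max\{1,(\log(1/\delta)/\tau)^{1/3}\}$. These choices give, respectively,
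\[
 \Lambda_\kappa(\delta)\le\big(C\log(e/\delta)\big)^p,\qquad
 \Lambda_\kappa(\delta)\le\exp\big(C\tau+C\tau^{1/3}\log^{2/3}(1/\delta)\big).
\]

\paragraph{Why the dimension cancels.}
Consider $h(u)=\norm u^2/\sqrt m=m^{-1/2}\,\E\inner Gu^2$ with $G\sim\mathcal N(0,I_m)$. The direction $G$ has length about $\sqrt m$, but the amplitude is $m^{-1/2}$. For each fixed $u$, the projection $\inner Gu$ rarely exceeds a multiple of $\sqrt{\log(1/\delta)}$, so the square can be clipped there. A general head splits into layers of this kind. The $k$th layer depends on about $4^k$ directions, and each newly added direction has influence at most $4^{-k}$. This lets us write the layer as a mixture of amplitude $2^{-k}$ over directions of length $2^k$. The proof is in Appendix~\ref{app:embed}.

Clipping introduces an error, and some error is unavoidable.

\begin{proposition}[Exact representation depends on the dimension]\label{prop:exact}
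Let $m\ge2$ and $h(u)=\norm u^2/\sqrt m$, which has unit norm for $\kappa(t)=t^2$. If networks of weight at most $\Lambda$ converge uniformly to $h$ on $\Ball$, then $\Lambda\ge2\sqrt m$. Every network with fewer than $m$ neurons has uniform error at least $1/(2\sqrt m)$.
\end{proposition}

Thus no weight bound is uniform in both $m$ and $\delta$, and the exponent $2$ in the neuron count is optimal.

For probability measures $\mu,\mu'$ on $\Ball$, let $\operatorname{MMD}_\kappa(\mu,\mu')=\sup_{\norm h_{\cH_\kappa}\le1}\int h\dd(\mu-\mu')$. Let $\overline W_1(\mu,\mu')$ be the largest $1$-Wasserstein distance between their projections onto a line.

\begin{corollary}[Two dimension-free comparisons]\label{cor:cons}
Let $\kappa$ be entire and let $m$ be arbitrary.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Consider $n$ i.i.d.\ examples with inputs in $\Ball$, and a loss that is $1$-Lipschitz in the prediction and has finite risk $R$. Put $\Lambda=\Lambda_\kappa(n^{-1/2})$. An empirical risk minimizer $\widehat\phi$ over networks of weight at most $\Lambda$ with $|\phi(0)|\le2$ satisfies
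\[
 \E R(\widehat\phi)-\inf_{\norm h_{\cH_\kappa}\le1}R(h)\lesssim\frac{1+\Lambda}{\sqrt n}=n^{-1/2+o(1)}.
\]
\item If $w=\overline W_1(\mu,\mu')>0$, then $\operatorname{MMD}_\kappa(\mu,\mu')\le(1+\Lambda_\kappa(w/2))\,w=w^{1-o(1)}$. In particular, for $p\ge1$,
\[
 \Big\lVert\int u^{\otimes p}\dd(\mu-\mu')\Big\rVert\le w\,\big(C\log(2e/w)\big)^p.
\]
\end{enumerate}
\end{corollary}

With weight $\min\{\sqrt m,1/\delta\}$, the same arguments give only $n^{-1/4}$ and $w^{1/2}$ uniformly in $m$. For the full Wasserstein distance, the exponent in a comparison like (ii) necessarily deteriorates with the dimension \citep{NS}. Proofs of the proposition and the corollary are in Appendix~\ref{app:cons}.

\section{Same-Sample Selection for Rotation-Invariant Heads}

Let $\cZ$ be any nonempty family of maps into $\Ball$. It may depend on the sample, provided it is fixed before the signs are drawn. Write $z_i=z(x_i)$ and $\varrho=\varrho_S(\cZ)$. By \eqref{eq:rkhs} and duality,
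\begin{equation}\label{eq:dual}
 \Rad_S(\cF^\kappa_\cZ)=\frac1n\,\E_\eps\sup_{z\in\cZ}\Big(\sum_{p\ge0}a_p\Big\lVert\sum_{i=1}^n\eps_iz_i^{\otimes p}\Big\rVert^2\Big)^{1/2}.
\end{equation}

\paragraph{Why scalar contraction alone is insufficient.}
The squared norm in \eqref{eq:dual} is at most $n\max_j|\sum_i\eps_i\inner{z_i}{z_j}^p|$. Scalar contraction therefore bounds the complexity of the degree-$p$ head by $\sqrt{2p\varrho}$. This is adequate for very rough profiles, including the Brownian one. For a smooth profile it turns a linear-head rate $n^{-1/2}$ into $n^{-1/4}$. Theorem~\ref{thm:embed} removes this loss for entire profiles, but its weight is exponential in $p$. A different use of the same decomposition gives the correct dependence on the degree. Define
\[
 \omega_\kappa(\rho)=\Big(\sum_{p\ge1}a_p\min\{1,p\rho\}^2\Big)^{1/2}.
\]

\begin{theorem}[Linear heads control all dot-product heads]\label{thm:select}
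For every $m$, every sample $S$ of size $n$, every family $\cZ$, and every $p\ge1$,
\begin{equation}\label{eq:tensor}
 \frac1n\,\E_\eps\sup_{z\in\cZ}\Big\lVert\sum_{i=1}^n\eps_iz(x_i)^{\otimes p}\Big\rVert\le C\,p\,\log^6(en)\,\varrho_S(\cZ).
\end{equation}
Consequently, for every profile \eqref{eq:profile},
\begin{equation}\label{eq:select}
 \Rad_S(\cF^\kappa_\cZ)\le\sqrt{a_0/n}+C\log^6(en)\,\omega_\kappa\big(\varrho_S(\cZ)\big).
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:mod} and~\ref{app:select}.

\paragraph{Interpreting the bound.}
We have $\omega_\kappa(\rho)=O(\rho)$ exactly when $\sum_pp^2a_p<\infty$, that is, when $\kappa\in C^2[-1,1]$. In the other direction, \eqref{eq:dual} gives $\Rad_S(\cF^\kappa_\cZ)\ge\sqrt{a_1}\,(\varrho-n^{-1/2})$. For unit-norm representations, Khintchine's inequality gives $\varrho-n^{-1/2}\gtrsim\varrho$. Hence for \emph{every} such family and sample, and every $C^2$ profile with $a_1>0$,
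\[
 c_\kappa\,\varrho_S(\cZ)\le\Rad_S(\cF^\kappa_\cZ)\le C_\kappa\log^6(en)\,\varrho_S(\cZ),
\]
with positive constants depending only on $\kappa$. Up to logarithms, all these heads pay the same price for selection.

If instead $\sum_{j\ge p}a_j$ is of order $p^{-\nu}$ with $0<\nu<2$, summation by parts shows that $\omega_\kappa(\rho)$ is of order $\rho^{\nu/2}$. The standard kernels on the sphere behave as follows.
\begin{center}
\begin{tabular}{llc}
\toprule
Head & Profile & Order of $\omega_\kappa(\rho)$\\
\midrule
Polynomial, Gaussian & $((1+t)/2)^p$,\quad $e^{\tau(t-1)}$ & $\rho$\\
ReLU random features & $\kappa_1(t)=(\sqrt{1-t^2}+t(\pi-\arccos t))/\pi$ & $\rho^{3/4}$\\
ReLU neural tangent & $(\kappa_1(t)+t\kappa_1'(t))/2$ & $\rho^{1/4}$\\
L\'evy--Brownian & $1-\sqrt{(1-t)/2}$ & $\rho^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Sharpness.}
These exponents cannot be improved, even by changing the learning rule.

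\begin{theorem}[Matching complexity and excess risk]\label{thm:lower}
Let $n^{-1/2}\le\rho\le1$, and let $\mathcal X$ consist of $2n$ distinct points of a Euclidean space. There is a finite family $\cZ$ of ReLU representations, of unit norm on $\mathcal X$, with $\varrho_S(\cZ)\le4\rho$ for all $S\in\mathcal X^n$, such that for every profile $\kappa$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\Rad_S(\cF^\kappa_\cZ)\ge\omega_\kappa(\rho)/4$ whenever the points of $S$ are distinct;
\item for every learning rule using $n$ examples, there is a distribution on which its expected absolute-loss excess risk over $\cF^\kappa_\cZ$ is at least $\omega_\kappa(\rho)/8$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Conversely, take any sample-independent family with $\varrho_S(\cZ)\le4\rho$ for all $S$. Symmetrization and \eqref{eq:select} bound the expected excess risk of empirical risk minimization by $2\sqrt{a_0/n}+C\log^6(en)\,\omega_\kappa(\rho)$. For each nonconstant profile, the largest minimax excess risk among such families is therefore $\omega_\kappa(\rho)$ up to logarithms. For example, a linear-head rate $n^{-1/2}$ stays $n^{-1/2}$ under a Gaussian head, whereas it can become $n^{-1/8}$ under a L\'evy--Brownian head.

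\paragraph{From linear-head to architecture-level control.}
Any Rademacher bound for networks with a linear last layer can be inserted in \eqref{eq:select}. For instance, bias-free depth-$d$ ReLU representations with layer Frobenius norms and input norms at most one have $\varrho\lesssim\sqrt{d/n}$ \citep[Theorem~1]{GRS}. Every $C^2$ head inherits this rate up to logarithms, at all widths.

\section{Limitations and Conclusion}

Heads with entire profiles are close to shallow ReLU networks of almost constant weight, in every dimension. For all dot-product heads, the worst-case cost of same-sample selection is determined, up to logarithms, by its cost for a linear head and by the smoothness of the profile.

Some smoothness is necessary in Theorem~\ref{thm:embed}. A network of weight $\Lambda$ is $\Lambda$-Lipschitz, while the head in Appendix~\ref{app:lower} changes by at least $\omega_\kappa(\rho)/2$ over a distance $\rho$. We do not know whether weight $\delta^{-o(1)}$ is possible for every $C^2$ profile, or polylogarithmic weight for the Gaussian. We have not optimized the logarithmic factors, and we give no efficient training algorithm.

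Radial kernels have the form \eqref{eq:profile} only on normalized representations, and the additive Brownian kernel is not covered. For rough profiles, sharpness is in the worst case over families. As in \citet{MM}, a population guarantee for a sample-generated family needs a separate argument.

\section*{AI Use Statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

\section*{Reproducibility Statement}
There are no experiments. Appendix~\ref{app:proofs} proves all results from the standard inequalities stated at its start.

\appendix
\section*{Appendix Map}
Appendix~\ref{app:tools} states the standard tools, and Appendix~\ref{app:flag} proves the decomposition shared by the two upper bounds. The remaining subsections follow the order of the main text.

\section{Proofs and Proof Tools for the Main Results}\label{app:proofs}

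\subsection{Standard tools}\label{app:tools}

For a bounded nonempty $\cC\subseteq\R^n$, put $\rad(\cC)=\E\sup_{c\in\cC}\inner\eps c$. This quantity is unchanged on taking the closed convex hull. Scalar functions and products act on vectors coordinatewise. Throughout, $L=\log(en)$ and $G\sim\mathcal N(0,I_m)$.

\begin{enumerate}[label=(T\arabic*),leftmargin=2.7em]
\item \emph{Contraction} \citep{LT,MaurerVC}. If $\psi$ is $A$-Lipschitz, then $\rad(\psi(\cC))\le A\,\rad(\cC)$. If also $\psi(0)=0$, the same holds with absolute values inside both suprema and constant $2A$. If $|\psi(a,b)-\psi(a',b')|\le A_1|a-a'|+A_2|b-b'|$, then
\[
 \rad(\psi(\cC_1,\cC_2))\le2A_1\rad(\cC_1)+2A_2\rad(\cC_2).
\]
\item \emph{Sudakov minoration} \citep{LT}. The Gaussian width of $\cC$ is at most $C\sqrt L\,\rad(\cC)$. Hence, for each $j\ge0$, the set $\cC$ has a Euclidean net of radius $C\sqrt L\,2^{-j}\rad(\cC)$ with at most $\exp(4^j)$ points.
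\item \emph{Kahane's inequality} \citep{LT}. In any normed space, $\E\norm{\sum_i\eps_iv_i}^2\lesssim(\E\norm{\sum_i\eps_iv_i})^2$.
\item \emph{Gaussian hypercontractivity} \citep[Chapter~11]{OD}. A polynomial $Y$ of degree $q$ in $G$ satisfies $\norm Y_{L^r}\le r^{q/2}\norm Y_{L^2}$ for $r\ge2$. If $G,\widetilde G$ are jointly Gaussian standard vectors with cross-covariance $\sigma'I$, where $0\le\sigma'\le\sigma\le1$, then
\[
 \E F_1(G)F_2(\widetilde G)\le\norm{F_1}_{L^{1+\sigma}}\norm{F_2}_{L^{1+\sigma}}.
\]
\item \emph{Hermite tensors} \citep[Chapters~3--4]{Janson}. For $q\ge1$, there is a linear isometry from symmetric $q$-tensors into $L^2(G)$ that sends $e^{\otimes q}$ to $\mathrm{He}_q(\inner Ge)/\sqrt{q!}$ for each unit vector $e$. The image $Y$ of a tensor $A$ is a polynomial of degree $q$, and for $\zeta\in\mathbb C$ and $v\in\R^m$,
\[
 \E\,Ye^{\zeta\inner Gv}=\frac{\zeta^q}{\sqrt{q!}}\,e^{\zeta^2\norm v^2/2}\inner A{v^{\otimes q}}.
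\]
\end{enumerate}

Let $T$ be a symmetric $p$-tensor with $p\ge2$, and put $q=p-1$. Apply (T5) to its slices to obtain a random vector $U_T=U_T(G)\in\R^m$ such that $\inner{U_T}y$ is the image of $T(\cdot,\dots,\cdot,y)$. Comparing coefficients of $\zeta^q$, and then taking $\zeta=\mathrm i\sqrt q$, gives
\begin{align}
 \inner T{v^{\otimes q}\otimes y}&=\frac1{\sqrt{q!}}\,\E\big[\inner{U_T}y\inner Gv^q\big]\label{eq:power}\\
 &=c_q\,e^{-q(1-\norm v^2)/2}\,\E\big[\inner{U_T}y\cos\big(\sqrt q\inner Gv-q\pi/2\big)\big].\label{eq:cosine}
\end{align}
Here $c_q=\sqrt{q!}\,(e/q)^{q/2}$, and Stirling's bound gives $c_q\le2q^{1/4}$.

\subsection{A multiscale decomposition of a form}\label{app:flag}

Fix a symmetric $p$-tensor $T$ with $\norm T\le1$, and put $f(u)=\inner T{u^{\otimes p}}$. For a subspace $E\subseteq\R^m$ and a unit vector $e\perp E$, define two operators on $(\R^m)^{\otimes p}$:
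\[
 \NN_E=\sum_{a=1}^pI^{\otimes(a-1)}\otimes P_{E^\perp}\otimes I^{\otimes(p-a)},\qquad
 \nn_e=\sum_{a=1}^pI^{\otimes(a-1)}\otimes ee^\top\otimes I^{\otimes(p-a)}.
\]
They count the tensor factors lying in $E^\perp$ and along $e$. Both are diagonal in a product basis adapted to $E$ and $e$, with integer entries $0\le\nn_e\le\NN_E\le p$. With the convention $0/0=0$, define the \emph{relative influence}
\[
 I_E(e)=\inner T{(\nn_e/\NN_E)\,T}.
\]
Summing $\nn_e$ over an orthonormal basis of $E^\perp$ gives $\NN_E$, so the corresponding relative influences sum to at most one. Also, for every symmetric $p$-tensor $T'$,
\begin{equation}\label{eq:variance}
 \E\inner{U_{T'}}e^2=\norm{T'(\cdot,\dots,\cdot,e)}^2=\frac1p\inner{T'}{\nn_eT'}.
\end{equation}
Write $H_j=\sum_{l=1}^j1/l$, with $H_0=0$.

\begin{lemma}[Low-influence flag]\label{lem:flag}
There are subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$ such that, for every $k\ge0$:
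\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\dim E_k\le4^kH_p$, and $I_{E_k}(e)\le4^{-k}$ for every unit vector $e\perp E_k$;
\item if $x\in E_k$, $y\perp E_k$, and $\norm{x+y}\le1$, then $f(x+ty)=f(x)+\sum_{j=1}^pf_jt^j$ with $\sum_j|f_j|\le2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the potential $\Phi(E)=\inner T{H_{\NN_E}T}\in[0,H_p]$. We have $\NN_{E\oplus\R e}=\NN_E-\nn_e$, and $H_j-H_{j-l}\ge l/j$ for $0\le l\le j$. Hence
\[
 \Phi(E)-\Phi(E\oplus\R e)\ge I_E(e).
\]
Property (a) is trivial for $k=0$. To construct $E_k$, start from $E_{k-1}$ and adjoin orthogonal unit vectors one at a time, as long as one of relative influence greater than $4^{-k}$ exists. Each vector adjoined at any of the stages $1,\dots,k$ lowers the potential by more than $4^{-k}$. This proves (a).

For (b), assume $y\ne0$ and let $e=y/\norm y$. Expand $(x+ty)^{\otimes p}=\sum_{j=0}^pt^jv_j$. The tensor $v_j$ lies in the joint eigenspace $\{\nn_e=\NN_{E_k}=j\}$. These spaces are orthogonal, so $\sum_j\norm{v_j}^2\le1$. If $T^{(j)}$ is the projection of $T$ onto the $j$th space, then $f_j=\inner{T^{(j)}}{v_j}$ and $\sum_{j\ge1}\norm{T^{(j)}}^2\le I_{E_k}(e)\le4^{-k}$. Cauchy--Schwarz completes the proof.
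\end{proof}

Let $P_k$ be the orthogonal projection onto $E_k$, and let $\Delta_k=P_{k+1}-P_k$. Since $f(P_0u)=0$, part (b) gives, for every $K\ge0$ and $u\in\Ball$,
\begin{equation}\label{eq:telescope}
 \Big|f(u)-\sum_{k=0}^{K-1}\big(f(P_{k+1}u)-f(P_ku)\big)\Big|\le2^{-K}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:embed}}\label{app:embed}

An \emph{integral network} is a function $c_0+\int\relu(\inner wu-b)\dd\mu(w,b)$, where $\mu$ is a finite signed measure on $\{\norm w=1\}\times[-1,1]$. Its weight is the total variation of $\mu$. On $\Ball$ the restriction on $b$ costs nothing: a neuron with $b>1$ vanishes, and one with $b<-1$ differs by a constant from the neuron with $b=-1$.

\begin{lemma}[One homogeneous form]\label{lem:form}
Let $p\ge1$, $\norm T\le1$, and $0<\delta\le1$. There is an integral network of weight at most $C^p(1+\log(1/\delta)/p)^p$ that is within $\delta/2$ of $f$ on $\Ball$.
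\end{lemma}

\begin{proof}
A linear form is one neuron plus a constant, so assume $p\ge2$. With a large universal constant $C_1$, to be chosen below, put
\[
 q=p-1,\qquad r=C_1\Big(1+\frac{\log(1/\delta)}p\Big),\qquad R=1+\sqrt{2pr},\qquad K=\lceil\log_2(4/\delta)\rceil.
\]
Until the last step, constants do not depend on $C_1$. For large $C_1$ we have $K\le pr$ and $R\le2\sqrt{pr}$. Using $p\le2q$ and $q!\ge(q/e)^q$, we get
\begin{equation}\label{eq:Rq}
 R^q/\sqrt{q!}\le(8er)^{q/2}.
\end{equation}

\medskip\noindent\emph{Each layer is a mixture of ridge powers.}
Fix $k<K$. For $u\in\Ball$ and $t\in[0,1]$, set
\[
 M_t=P_k+t\Delta_k,\qquad \ell=\inner{\Delta_kU_T}u,\qquad \gamma=\inner{M_tG}u.
\]
Differentiating $f(M_tu)$ in $t$ and using \eqref{eq:power} gives
\[
 f(P_{k+1}u)-f(P_ku)=\frac1{\sqrt{q!}}\int_0^1\E[p\,\ell\gamma^q]\dd t.
\]
The variable $\gamma$ is centered Gaussian with variance at most one. The variable $\ell$ is a polynomial of degree $q$ in $G$. Since $\nn_e/p\le\nn_e/\NN_{E_k}$, equation \eqref{eq:variance} and Lemma~\ref{lem:flag}(a) give $\norm\ell_{L^2}\le2^{-k}$.

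Bernstein's inequality states that $|Q'(0)|\le p\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $p$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $p$, with $Q'(0)=\int Q\dd\nu$ for all such $Q$. Put $\beta=2^{-k}e^pr^{q/2}$ and apply this to $Q(s)=(\gamma+s\ell/\beta)^p$. We obtain the exact identity
\begin{equation}\label{eq:ridge}
 f(P_{k+1}u)-f(P_ku)=\frac\beta{\sqrt{q!}}\int_0^1\!\!\int\E\inner{w_{t,s}}u^p\dd\nu(s)\dd t,
 \qquad w_{t,s}=M_tG+\frac s\beta\Delta_kU_T.
\end{equation}
Define $\phi_k$ by replacing the $p$th power on the right of \eqref{eq:ridge} with $\psi(y)=(\clip_Ry)^p$.

\medskip\noindent\emph{Weight of a layer.}
The derivative $\psi'$ has compact support and total variation $4pR^q$, and $\psi(y)=\psi(-R)+\int\relu(y-b)\dd\psi'(b)$. Thus $u\mapsto\psi(\inner wu)$ is an integral network of weight at most $4pR^q\norm w$. We have $\E\norm{M_tG}^2\le4^{k+1}H_p$, $\E\norm{U_T}^2\le1$, and $1/\beta\le2^k$. Therefore $\E\norm{w_{t,s}}\le3\cdot2^k\sqrt p$. By \eqref{eq:Rq}, the weight of $\phi_k$ is at most
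\[
 \frac\beta{\sqrt{q!}}\cdot p\cdot4pR^q\cdot3\cdot2^k\sqrt p\ \le\ C^pr^q.
\]
This bound depends on neither $k$ nor $m$.

\medskip\noindent\emph{Error of a layer.}
Fix $u$ and $t$. Clipping changes nothing outside the event $\Omega=\{|\ell|>\beta\}\cup\{|\gamma|>R-1\}$. By (T4) and Markov's inequality for the $r$th moment, $\Pr(|\ell|>\beta)\le e^{-pr}$. The Gaussian tail bound gives $\Pr(|\gamma|>R-1)\le2e^{-pr}$. On $\Omega$ we bound the two $\nu$-integrals separately: the original one equals $p\ell\gamma^q/\beta$, and the clipped one is at most $pR^p$ in absolute value. H\"older's inequality, $\norm{\gamma^q}_{L^4}\le(4q)^{q/2}$, and \eqref{eq:Rq} bound the error by
\[
 \frac p{\sqrt{q!}}\Big(\norm\ell_{L^2}\norm{\gamma^q}_{L^4}\Pr(\Omega)^{1/4}+\beta R^p\Pr(\Omega)\Big)\le2^{-k}(Cr)^pe^{-pr/4}.
\]
Choose $C_1$ so large that $Cre^{-r/4}\le e^{-r/8}$ for all $r\ge C_1$ and that $e^{-pr/8}\le\delta/8$. The error is then at most $2^{-k}\delta/8$, for every $u\in\Ball$.

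\medskip\noindent\emph{Summing the layers.}
By \eqref{eq:telescope}, the function $\sum_{k<K}\phi_k$ has uniform error at most $\delta/4+2^{-K}\le\delta/2$. Its weight is at most $KC^pr^{p-1}\le(2Cr)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Write $h$ as in \eqref{eq:rkhs}, and keep the constant term. Apply Lemma~\ref{lem:form} to $T_p/\norm{T_p}$ for each $p\ge1$ with $T_p\ne0$, and add the results with coefficients $\sqrt{a_p}\norm{T_p}$. These coefficients sum to at most $\sqrt{\kappa(1)}\le1$, so the total error is at most $\delta/2$. For every $\theta\ge1$,
\[
 \Big(1+\frac{\log(1/\delta)}p\Big)^p\le\theta^p\Big(1+\frac{\log(1/\delta)}{p\theta}\Big)^p\le\theta^p\delta^{-1/\theta}.
\]
By Cauchy--Schwarz, the total weight is at most $\sqrt{\kappa(C^2\theta^2)}\,\delta^{-1/\theta}$. The construction does not depend on $\theta$. With $C_0=C^2$, the sum therefore converges to an integral network of weight $\Lambda\le\Lambda_\kappa(\delta)$.

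It remains to make the network finite, by Maurey's sampling argument. We may assume $\Lambda>0$. Draw $N$ neurons independently from $|\mu|/\Lambda$, and give each the coefficient $\pm\Lambda/N$ according to the sign of $\mu$. Symmetrization and (T1) bound the expected uniform error by
\[
 \frac{4\Lambda}N\,\E\sup_{u\in\Ball}\Big|\sum_{j=1}^N\eps_j(\inner{w_j}u-b_j)\Big|\le\frac{8\Lambda}{\sqrt N}.
\]
For $N=\lceil256\Lambda^2/\delta^2\rceil$, some realization has error at most $\delta/2$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:exact} and Corollary~\ref{cor:cons}}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\xi$ be uniform on the unit sphere. Averaging a network of weight at most $\Lambda$ over the orthogonal group gives a function $\E\psi(\inner\xi u)$, where $\psi$ is even and $\Lambda$-Lipschitz. Averaging does not increase the distance to $h$, and $\psi(0)$ is the value at the origin. The Arzel\`a--Ascoli theorem thus gives an even $\Lambda$-Lipschitz $\psi$ on $[-1,1]$ with $\E\psi(s\xi_1)=s^2/\sqrt m$ for $0\le s\le1$.

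Put $g(t)=\psi(t)-\sqrt m\,t^2$. Since $\E\xi_1^2=1/m$, we obtain $\int_0^sg(t)(s^2-t^2)^{(m-3)/2}\dd t=0$ for all $s\in(0,1]$. After the substitution $y=t^2$, this says that a Riemann--Liouville integral of $g(\sqrt y)/\sqrt y$ vanishes. Such integrals are injective on $L^1(0,1)$, so $g=0$ and $\Lambda\ge2\sqrt m$.

A network with fewer than $m$ neurons takes the same value at $0$ and at some unit vector. The values of $h$ at these points differ by $1/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
(i) By Theorem~\ref{thm:embed}, each $h$ in the RKHS unit ball is within $n^{-1/2}$ of a network in the stated class. Networks in this class have $|c_0|\le2+\Lambda$. By (T1), the class has empirical Rademacher complexity at most $(2+5\Lambda)/\sqrt n$. Symmetrization and contraction bound the expected excess risk of $\widehat\phi$ within the class by twice this quantity.

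(ii) Each neuron is a $1$-Lipschitz function of one projection. Hence $\int h\dd(\mu-\mu')\le\Lambda_\kappa(\delta)w+2\delta$. Take $\delta=w/2\le1$. For $\kappa(t)=t^p$, the discrepancy is the Frobenius distance between the $p$th moment tensors.
\end{proof}

\subsection{A proof tool for modulated Gaussian averages}\label{app:mod}

Fix $S$ and $\cZ$, and put $W=n\varrho_S(\cZ)\ge\sqrt n$. Define
\[
 \cA=\{(\inner v{z_i})_i:\ z\in\cZ,\ \norm v\le1\},\qquad
 \cB=\{(\norm{Mz_i})_i:\ z\in\cZ,\ M\in\R^{m\times m},\ \norm M\le1\}.
\]
Recall that $\norm M$ is the Frobenius norm. We have $\rad(\cA)\le W$. Moreover, $\norm{Mz_i}=\sqrt{\pi/2}\,\E|\inner{M^\top G}{z_i}|$ and $\E\norm{M^\top G}\le1$. Thus $\cB$ lies in $\sqrt{\pi/2}$ times the closed convex hull of $|\cA|$, and (T1) gives $\rad(\cB)\le2W$.

The next lemma needs only second moments of the amplitude $V$. This is what avoids an exponential dependence on $p$.

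\begin{lemma}[Modulated averages]\label{lem:mod}
Fix $D\ge1$, $\alpha>0$, and $\vartheta\in\R$. Let $\mathcal M\subseteq\R^n$ consist of all vectors with coordinates
\[
 e^{-\norm{M'z_i}^2/2}\;\E\big[\inner{V(G)}{z_i}\cos(\inner G{Mz_i}+\vartheta)\big],
\]
where $z\in\cZ$, the matrices satisfy $\norm M,\norm{M'}\le D$, and $V\colon\R^m\to\R^m$ is measurable with
\[
 \E\norm{V(G)}^2\le1,\qquad \E\inner{V(G)}{z_i}^2\le\alpha^2\norm{M'z_i}^2\quad\text{for all }i.
\]
Then $\rad(\mathcal M)\lesssim L^3(1+\alpha D)W$.
\end{lemma}

\begin{proof}
Replacing $V$ by $V\mathbf 1_{\{\norm V\le n\}}$ preserves the hypotheses and changes each coordinate by at most $1/n$. This costs at most $1\le W$, so we assume $\norm V\le n$.

Put $J=\lceil\log_2\sqrt n\rceil$. By (T2), for $0\le j\le J$ the sets $\cA$ and $\cB$ have nets $\cA_j$ and $\cB_j$ with at most $\exp(4^j)$ points and radius $\eta_j=C\sqrt L\,2^{-j}W$. Taking $C\ge2$ ensures $\eta_j\ge1$.

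Fix $(z,M,M',V)$, and write
\[
 \ell_i=\inner{V(G)}{z_i},\quad b_i=\norm{M'z_i},\quad \gamma_i=\inner G{Mz_i},\quad \chi(b)=e^{-b^2/2},\quad X=\ell\,\chi(b)\cos(\gamma+\vartheta).
\]
The corresponding element of $\mathcal M$ is $\E X$. Note that $\chi(b_i)^2\,\E\ell_i^2\le\alpha^2$.

\medskip\noindent\emph{Rounding the phase.}
The error made by rounding $\gamma$ directly could be concentrated where $\ell$ is large. We therefore split $G$ into two vectors, each nearly independent of $G$. Let $G'$ be an independent copy of $G$, and set
\[
 G_1=G+3LG',\qquad G_2=-3LG',\qquad \gamma^a=(\inner{G_a}{Mz_i})_i\quad(a=1,2).
\]
Then $\gamma=\gamma^1+\gamma^2$. Each $G_a$ is a multiple, at most $4L$, of a standard Gaussian vector whose correlation with $G$ lies in $[0,\sigma]$, where $\sigma=1/(3L)$. By Gaussian concentration, with probability at least $1-1/n$ we have $\norm{M^\top G_a}\le R:=CL^{3/2}D$, and then $\gamma^a\in R\cA$.

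Let $\gamma^{a,j}$ be a nearest point to $\gamma^a$ in $R\cA_j$, with ties broken in a fixed order. For fixed $a$ and $j$, the variables $d_i=\min\{1,|\gamma^a_i-\gamma^{a,j}_i|\}$ depend only on $G_a$ and satisfy
\[
 \sum_i\E d_i^2\le R^2\eta_j^2+1.
\]
Apply (T4) to the $[0,1]$-valued functions $\ell_i^2/n^2$ and $d_i^2$. With $s=n^{-2}\,\E\ell_i^2\,\E d_i^2$, this gives
\[
 n^{-2}\,\E[\ell_i^2d_i^2]\le s^{1/(1+\sigma)}\le(s+e^{-3L})^{1/(1+\sigma)}\le e\,(s+e^{-3L}).
\]
Multiply by $n^2\chi(b_i)^2$ and sum over $i$. Since $e^{-3L}\le n^{-3}$,
\begin{equation}\label{eq:phase}
 \sum_i\E[\ell_i^2\chi(b_i)^2d_i^2]\le e\alpha^2(R^2\eta_j^2+1)+e\lesssim(1+\alpha R)^2\eta_j^2.
\end{equation}

\medskip\noindent\emph{Rounding the other two factors.}
Let $b^j$ be a nearest point to the deterministic vector $b$ in $D\cB_j$. The function $t\chi(t)$ is $1$-Lipschitz and $\chi\le1$, so $|t|\,|\chi(t)-\chi(t')|\le2|t-t'|$. Hence
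\begin{equation}\label{eq:damp}
 \E\norm{\ell\,(\chi(b)-\chi(b^j))}^2\le4\alpha^2D^2\eta_j^2.
\end{equation}
Let $\ell^j$ be $\norm V$ times a nearest point to $\ell/\norm V$ in $\cA_j$, with $\ell^j=0$ if $V=0$. Then $\E\norm{\ell-\ell^j}^2\le\eta_j^2$. Define
\[
 X^j=\ell^j\,\chi(b^j)\cos(\gamma^{1,j}+\gamma^{2,j}+\vartheta).
\]
To pass from $X$ to $X^j$, replace first $\gamma^1$ and $\gamma^2$, then $b$, and finally $\ell$. Each phase replacement changes the $i$th cosine by at most $2d_i$. Thus \eqref{eq:phase} and \eqref{eq:damp} give
\[
 \E\norm{X-X^j}\lesssim(1+\alpha R)\eta_j,\qquad 0\le j\le J.
\]
Set $X^{-1}=0$, and note that $\E\norm X\le\sqrt n\le\eta_0$.

\medskip\noindent\emph{Chaining.}
Each $X^j$ is $\norm V$ times an element of a set of at most $\exp(4^{j+1})$ vectors, and this set does not depend on $(z,M,M',V)$. Hence $X^j-X^{j-1}$ is a multiple of one of at most $\exp(2\cdot4^{j+1})$ fixed unit vectors. Let $Y_j$ be the maximum of $|\inner\eps v|$ over these unit vectors $v$. The subgaussian maximal inequality gives $\E_\eps Y_j\lesssim2^j$. For every sign vector,
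\[
 \inner\eps{\E X}\le\sum_{j=0}^JY_j\,\E\norm{X^j-X^{j-1}}+\sqrt n\,\E\norm{X-X^J}
 \lesssim(1+\alpha R)\Big(\sum_{j=0}^JY_j\eta_j+\sqrt n\,\eta_J\Big).
\]
The right side does not depend on $(z,M,M',V)$. Its expectation is at most $C(1+\alpha R)L^{3/2}W$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}

\begin{proof}
Inequality \eqref{eq:tensor} is immediate for $p=1$. Its left side is at most one, so it also holds for $p>\sqrt n$. Assume $2\le p\le\sqrt n$, and put $q=p-1$. Then $H_p\le L$. By duality, we must show that the vectors $(f(z_i))_i$, for $z\in\cZ$ and $\norm T\le1$, form a set with $\rad\lesssim pL^6W$.

Choose a flag from Lemma~\ref{lem:flag} for each $T$, and take $K=\lceil\log_2\sqrt n\rceil$. The remainder in \eqref{eq:telescope} contributes at most $n2^{-K}\le W$. For $k<K$ and $u\in\Ball$, write $x=P_ku$ and $y=\Delta_ku$. Then
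\[
 f(P_{k+1}u)-f(P_ku)=\int_0^1F_{k,t}(u)\dd t,\qquad F_{k,t}(u)=\frac{\mathrm d}{\mathrm dt}f(x+t^2y).
\]
Let $\cC_{k,t}$ be the set of all vectors $(F_{k,t}(z_i))_i$ as $T$ and $z$ vary. It suffices to bound $\sum_{k<K}\int_0^1\rad(\cC_{k,t})\dd t$. Fix $k$ and $t\in(0,1)$. Lemma~\ref{lem:flag}(b) and the inequality $jt^{j-1}\le1/(1-t)$ give
\begin{equation}\label{eq:size}
 |F_{k,t}(u)|\le\min\{2p,\ s\},\qquad s:=\frac{2^{-k}}{1-t}.
\end{equation}

\medskip\noindent\emph{Factorization.}
Put $T_t=(P_k+t(I-P_k))^{\otimes p}T=t^{\NN_{E_k}}T$. Then
\[
 F_{k,t}(u)=2p\,\inner{T_t}{(x+ty)^{\otimes q}\otimes y}.
\]
Define
\[
 M=\sqrt q\,(P_k+t\Delta_k),\qquad M'=\sqrt{q(1-t^2)}\,\Delta_k,\qquad V=\sqrt{p(1-t^2)}\,\Delta_kU_{T_t}.
\]
Apply \eqref{eq:cosine}, using $\norm{x+ty}^2=\norm{P_{k+1}u}^2-(1-t^2)\norm y^2$. We get $F_{k,t}(u)=A(u)e^{-B(u)}$, where
\begin{align*}
 A(u)&=\frac{2c_q\sqrt p}{\sqrt{1-t^2}}\;e^{-\norm{M'u}^2/2}\,\E\big[\inner Vu\cos(\inner G{Mu}-q\pi/2)\big],\\
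 B(u)&=\frac q2\big(1-\norm{P_{k+1}u}^2\big)\ge0.
\end{align*}
Let $\cC^A$ and $\cC^B$ be the sets of vectors $(A(z_i))_i$ and $(B(z_i))_i$ as $T$ and $z$ vary.

\medskip\noindent\emph{The factor $A$.}
For a unit vector $e$ in the range of $\Delta_k$, equation \eqref{eq:variance} and the inequality $(1-t^2)t^{2j}\le1/j$ give
\[
 \E\inner Ve^2=(1-t^2)\inner T{t^{2\NN_{E_k}}\nn_eT}\le I_{E_k}(e).
\]
Summing over an orthonormal basis of that range shows that $\E\norm V^2\le1$. Lemma~\ref{lem:flag}(a) shows that $\E\inner Vu^2\le4^{-k}\norm{\Delta_ku}^2$. Thus Lemma~\ref{lem:mod} applies with
\[
 D=2^{k+1}\sqrt{qH_p},\qquad \alpha=\frac{2^{-k}}{\sqrt{q(1-t^2)}},\qquad \alpha D=\frac{2\sqrt{H_p}}{\sqrt{1-t^2}}.
\]
Since $c_q\le2p^{1/4}$, we conclude that $\rad(\cC^A)\lesssim p^{3/4}L^{7/2}W/(1-t)$.

\medskip\noindent\emph{The factor $B$.}
The vector $(\norm{P_{k+1}z_i})_i$ lies in $2^{k+1}\sqrt{H_p}\,\cB$ and has entries in $[0,1]$. On this interval, $B$ is a $q$-Lipschitz function of $\norm{P_{k+1}u}$. By (T1), $\rad(\cC^B)\lesssim p\,2^k\sqrt L\,W$.

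\medskip\noindent\emph{Combining the factors.}
By \eqref{eq:size}, $F_{k,t}=\clip_s(Ae^{-B})$. On $\R\times\R_+$, the map $(a,b)\mapsto\clip_s(ae^{-b})$ is $1$-Lipschitz in $a$ and $s$-Lipschitz in $b$. Therefore (T1) gives
\[
 \rad(\cC_{k,t})\le2\,\rad(\cC^A)+2s\,\rad(\cC^B)\lesssim\frac{pL^{7/2}W}{1-t}.
\]
Use this bound for $t\le1-1/n$, and the bound $\rad(\cC_{k,t})\le2pn$ from \eqref{eq:size} for larger $t$. The integral over $t$ is at most $CpL^{9/2}W$. Summing over the $K\lesssim L$ layers proves \eqref{eq:tensor}.

Finally, let $Z_p=n^{-1}\sup_z\norm{\sum_i\eps_iz_i^{\otimes p}}\le1$. Inequality \eqref{eq:tensor} and (T3) give $\E Z_p^2\lesssim L^{12}\min\{1,p\varrho\}^2$ for $p\ge1$, while $\E Z_0^2=1/n$. By \eqref{eq:dual} and Jensen's inequality, $\Rad_S(\cF^\kappa_\cZ)\le(\sum_pa_p\E Z_p^2)^{1/2}$. This proves \eqref{eq:select}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

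\begin{proof}
Let $e_0$ and $(e_x)_{x\in\mathcal X}$ be the standard basis of $\R^{2n+1}$. For $A\subseteq\mathcal X$, define
\[
 z_A(x)=\begin{cases}e_0,&x\in A,\\(1-\rho)e_0+\sqrt{2\rho-\rho^2}\,e_x,&x\notin A,\end{cases}
\]
and let $\cZ$ be the family of these maps. Their values are nonnegative unit vectors. As in \citet{MM}, each map is realized by a ReLU network: project onto a direction that separates the points of $\mathcal X$, and interpolate each coordinate piecewise linearly.

For any sample, possibly with repetitions, and any $A$,
\[
 \Big\lVert\sum_i\eps_iz_A(x_i)\Big\rVert\le\Big|\sum_i\eps_i\Big|+\rho n+\Big\lVert\sum_i\eps_ie_{x_i}\Big\rVert.
\]
Thus $\varrho_S(\cZ)\le\rho+3n^{-1/2}\le4\rho$.

Put $\lambda_p=1-(1-\rho)^p$ and $D=(\sum_{p\ge1}a_p\lambda_p^2)^{1/2}$. Since $\lambda_p\ge1-e^{-p\rho}\ge\frac12\min\{1,p\rho\}$, we have $D\ge\omega_\kappa(\rho)/2$. We may assume $D>0$. By \eqref{eq:rkhs}, the head
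\[
 h(u)=\frac1D\sum_{p\ge1}a_p\lambda_p\inner{e_0}u^p
\]
lies in the unit ball of $\cH_\kappa$. It satisfies $h\circ z_A=y_0+D\mathbf 1_A$, where $y_0=h((1-\rho)e_0)$.

If the sample points are distinct, choosing $A=\{x_i:\eps_i=1\}$ gives $\Rad_S(\cF^\kappa_\cZ)\ge D/2$. This proves (i).

For (ii), draw $A$ uniformly at random, let $X$ be uniform on $\mathcal X$, and let $Y=h(z_A(X))$. The best risk in the class is zero. With probability at least $1/2$, a test input does not occur in the training sample. Its label is then conditionally uniform on $\{y_0,y_0+D\}$, so every prediction has conditional expected absolute error at least $D/2$. The risk averaged over $A$ is therefore at least $D/4\ge\omega_\kappa(\rho)/8$, and some $A$ attains at least this value.
\end{proof}

\end{document}
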